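# Agent-time Common Knowledge under Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Zvi and Moses showed that tightly timed coordination requires common knowledge among a set of agent-time nodes, and that in a reliable network with bounded delays such knowledge requires a *broom*. We ask what a broom becomes when messages can be lost. We define *resilient brooms* and prove that they determine exactly which facts are node-based common knowledge, in every run of the full information protocol with a finite horizon. The theorem allows any network, any delay bounds, and any model of message loss with two closure properties, including crash and omission failures. It gives a tightly timed response protocol that is optimal in every run, and an exact criterion for deterministic consensus with individual deadlines. For crashes and sending omissions the criterion is a pursuit game. We deduce that two listeners, who hear from every server of a network but cannot send, can agree despite $f$ crashes exactly when the network has treedepth greater than $f$. We also deduce that it is PSPACE-complete to decide, given an undirected graph, $f$ and $T$, whether consensus with $f$ crashes can be solved in $T$ rounds.

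## 1 Introduction

A line of work by Ben-Zvi and Moses connects knowledge, coordination and communication in systems with a global clock and bounded message delays [1, 2]. In [2] they attach knowledge to *nodes* $\langle i,t\rangle$, and so obtain a common knowledge operator $C_A$ for any set $A$ of nodes. This is the knowledge that agents need if they must react to a trigger at prescribed offsets from one another. It arises only if news of the trigger reaches a *broom*: a node whose messages are guaranteed to reach every node of $A$.

Suppose now that one agent may crash. No message is guaranteed, so no node is a broom for two different agents. Yet tight coordination is often still possible. What has taken the broom's place?

The answer is recursive. Imagine that certain failures have already been conceded. A *resilient broom* is a node that can reach every responder despite these failures, and that, on being warned of any further failure, can reach a node that is a resilient broom once this failure too is conceded.

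No agent in the model ever receives such a warning. Nevertheless the definition is exact. To find out what is common knowledge in a run, concede the failures that occur in it, take the corresponding brooms, retain only the failures that these brooms can see, and repeat. When the process stops, what is common knowledge is the set of conceded failures together with the joint view of its brooms.

Our contributions are as follows.

- We characterize $C_A\varphi$ for all facts $\varphi$, networks, delay bounds and finite node sets $A$, in every failure model that satisfies Definition 2 (Theorems 1 and 2). The classical characterizations under failures [5, 11] concern complete networks with unit delays, and all nonfaulty agents at one common time.
- In the same models we give a tightly timed response protocol that is optimal in every run, and determine which deadlines admit deterministic consensus (Theorems 3 and 4). For crashes in arbitrary graphs, the exact number of rounds was known for oblivious algorithms [4, 6]. Our criterion covers all deterministic algorithms.
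- For crashes and sending omissions, we show that resilient brooms are the winning positions of a game. We solve it for complete networks with equal bounds and uneven deadlines, relate it to treedepth, and prove it PSPACE-complete in general (Theorems 5–7).

Sections 2 and 3 give the semantics and the model, and Section 4 reviews earlier work. Section 5 develops resilient brooms, and Section 6 specializes them to faulty agents. Section 7 concludes. All proofs are in the Appendix.

## 2 Node-based Semantics with Obligations

Let $\mathbb P$ be a set of $n$ agents, and let $\mathbb V=\mathbb P\times\mathbb N$ be the set of nodes. A system $\mathcal R$ is a set of runs, and a *fact* is any property of runs. We write $r(\alpha)$ for the local state, or *view*, at node $\alpha$ in run $r$. As in [2], $K_\alpha\varphi$ holds in $r$ if $\varphi$ holds in every $r'$ with $r'(\alpha)=r(\alpha)$. For $X\subseteq\mathbb V$, we write $r\equiv_X r'$ if the two runs have the same view at every node of $X$.

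A failed agent is usually excused from coordinating. Each run therefore has a set of *obliged* nodes, and common knowledge is relativized to them in the manner of Moses and Tuttle [11].

**Definition 1 (Node-based common knowledge).** Let $A\subseteq\mathbb V$ be finite. Write $r\sim_A r'$ if some $\alpha\in A$ is obliged in both runs and $r(\alpha)=r'(\alpha)$. Let $\approx_A$ be the reflexive and transitive closure of $\sim_A$. Then $(\mathcal R,r)\vDash C_A\varphi$ iff $\varphi$ holds in every $r'\approx_A r$.

If $A$ is nonempty and all nodes are always obliged, this is the operator of [2]. Characterizing $C_A$ for all facts amounts to finding the classes of $\approx_A$.

## 3 The Synchronous Model with Failures

The network is a directed graph on $\mathbb P$, and each channel $(i,j)$ has an integer bound $\mathit{max}_{ij}\ge1$. Fix a horizon $H\ge1$ that is no earlier than any node of $A$. At every time $t<H$, each agent sends its view on each of its outgoing channels. The *message* $(i,j,t)$ has *source* $\langle i,t\rangle$ and is *due* at $\langle j,t+\mathit{max}_{ij}\rangle$.

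A run is given by two kinds of choices. Each node with time at most $H$ gets an external input from a set of its own, which contains the null input $\bot$. Each message $(i,j,t)$ is either lost, or delivered at a node $\langle j,t'\rangle$ with $t<t'\le t+\mathit{max}_{ij}$. The only constraint is that the set $L(r)$ of lost messages belongs to a given family $\mathcal F$.

The view at a node consists of the node's name, the agent's previous view, the input, and the messages delivered there with their contents. Under any deterministic protocol an agent's state is a function of this view, so we treat protocols as functions of views.

**Definition 2 (Failure model).** A *failure model* consists of three parts.

1. A family $\mathcal F$ of sets of messages such that:
   - **(F1)** $\emptyset\in\mathcal F$, and $\mathcal F$ is closed under intersection.
   - **(F2)** If $L\subseteq L'$ are in $\mathcal F$, $\mu\in L'\setminus L$, and $L'\setminus L$ has no message sent later than $\mu$ by the same agent, then $L\cup\{\mu\}\in\mathcal F$.
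2. A family $\mathcal S\subseteq\mathcal F$ of *scenarios*, closed under intersection, such that every member of $\mathcal F$ is contained in a scenario. We write $[L]$ for the least scenario containing $L$.
3. For each scenario $\sigma$, a set $O(\sigma)$ of nodes, closed under passing to earlier nodes of the same agent, such that $\sigma\subseteq\tau$ implies $O(\sigma)\supseteq O(\tau)$.

The nodes obliged in $r$ are those of $O([L(r)])$.

One may always take $\mathcal S=\mathcal F$. A smaller family shortens the computations. The following are failure models.

- **Sending omissions.** $\mathcal F$ consists of the sets with at most $f$ distinct senders, who are called *faulty*. A scenario is the set of all messages of some set $F$ of at most $f$ senders, and we identify it with $F$. The nodes of agents outside $F$ are obliged.
- **Crashes.** This is the same, except that a loss set containing a message must contain all later messages of its sender. In (F2), the later messages of $\mu$'s sender lie in $L'$, hence in $L$, so the axiom holds.
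- **Crashes with uniform obligations.** Take the crash family with $\mathcal S=\mathcal F$. Oblige $\langle i,t\rangle$ unless a message sent by $i$ before time $t$ is lost.
- **Any nonempty family closed under subsets**, with $\mathcal S=\mathcal F$ and any obligations as in item 3. Examples are general omissions, lossy links, and a bound on the losses per round.

We call the first two the *standard models*.

## 4 Earlier Findings

Write $\alpha\rightsquigarrow\beta$ if a chain of local steps and delivered messages leads from $\alpha$ to $\beta$ in the run [9]. Write $\alpha\dashrightarrow\beta$ if such a chain exists when every message arrives at its due node. In the absence of failures, Ben-Zvi and Moses prove that if an input at $\alpha_0$ is common knowledge in $A$, then some node $\theta$ satisfies $\alpha_0\rightsquigarrow\theta$ and $\theta\dashrightarrow\alpha$ for all $\alpha\in A$ [2, Theorem 7]. They also prove that tightly timed response requires such common knowledge [2, Theorem 8].

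The closest results under failures are those of Dwork and Moses for crashes [5], and of Moses and Tuttle for sending omissions [11]. They characterize common knowledge among the nonfaulty agents at a time $T$, in a complete network with unit delays, and they compute it in polynomial time. The construction of [11] repeatedly passes from a set $F$ of known faulty agents to the failures known by the other agents at time $T-(f+1-|F|)$. Our Definition 4 is modelled on it. What is new is the object that replaces this time slice, and the proof that it works in general. Moses and Tuttle also show that testing for common knowledge is NP-hard under general omissions.

For an undirected graph $G$ with unit delays and connectivity above $f$, Castañeda et al. solve consensus with $f$ crashes in $\mathrm{radius}(G,f)$ rounds [4]. This is the minimum, over sources, of the worst finite time needed to flood the source's value to all correct agents. Fraigniaud, Nguyen and Paz prove this optimal among *oblivious* algorithms, whose decisions depend only on the set of identifier–input pairs received [6].

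Gonczarowski and Moses describe optimal solutions to a wide class of timing constraints by an epistemic fixed point [8]. Nataf, Goren and Moses give communication patterns for signalling and ordered response in the failure-free runs of crash-prone systems [12]. Our proofs do not depend on any of the results in this section.

## 5 Common Knowledge and Resilient Brooms

Fix a failure model and a finite set $A$ of nodes. For a scenario $\sigma$, let $\mathcal R(\sigma)$ be the set of runs with $L(r)\subseteq\sigma$.

The guarantees that survive in these runs form a relation $\dashrightarrow_\sigma$. It is the reflexive and transitive closure of the steps from $\langle i,t\rangle$ to $\langle i,t+1\rangle$, and from the source to the due node of each message outside $\sigma$. Put
$$\downarrow_\sigma X=\{\theta:\theta\dashrightarrow_\sigma\beta\text{ for some }\beta\in X\}.$$
Call $X$ *$\sigma$-closed* if $\downarrow_\sigma X=X$.

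**Definition 3 (Resilient broom).** The set $B(\sigma)$ of *resilient brooms* for $A$ in scenario $\sigma$ is defined, beginning with the maximal scenarios, by
$$B(\sigma)\;=\bigcap_{\alpha\in A\cap O(\sigma)}\downarrow_\sigma\{\alpha\}\;\;\cap\bigcap_{\tau\in\mathcal S,\ \tau\supsetneq\sigma}\downarrow_\sigma B(\tau).$$
An empty intersection is $\mathbb V$.

Without failures only the first intersection is present, and it is the broom condition of [2]. The second intersection expresses the warning: the route to $B(\tau)$ may still use the messages of $\tau\setminus\sigma$.

Next we must say which scenario applies to a run. Let $\mathsf{past}(r,X)$ be the set of nodes $\theta$ with $\theta\rightsquigarrow\beta$ in $r$ for some $\beta\in X$. Let $\mathsf{miss}(r,X)$ be the set of lost messages that are due in $\mathsf{past}(r,X)$. These are the losses that $X$ can see.

**Definition 4 (Settled scenario).** For a run $r$, put
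$$\sigma_0=[L(r)],\qquad \sigma_{k+1}=[\,\mathsf{miss}(r,B(\sigma_k))\,].$$
This sequence is nonincreasing (Lemma 3 in the Appendix). Its limit $\sigma(r)$ is the *settled scenario* of $r$.

**Theorem 1 (Resilient Broom Theorem).** *In every failure model, for all runs $r$ and $r'$,*
$$r\approx_A r'\quad\text{iff}\quad \sigma(r)=\sigma(r')\ \text{ and }\ r\equiv_{B(\sigma(r))}r'.$$

The proof has two parts. Within one scenario, the views at two closed sets of nodes have nothing in common beyond the views at their intersection. This shows that nothing more is common knowledge. Across scenarios, an agent may begin Definition 4 from the failures it has seen rather than from the true ones, and it will reach the same limit. This shows that nothing less is.

For external inputs, the theorem takes the form of the broom theorem of [2], now as an equivalence.

**Theorem 2 (Common knowledge gain).** *In every failure model, let $e\neq\bot$ be an external input. Then $(\mathcal R,r)\vDash C_A\,\mathsf{occurred}_t(e)$ iff $e$ occurs in $r$ by time $t$ at a node $\alpha_0$ such that $\alpha_0\rightsquigarrow\theta$ for some $\theta\in B(\sigma(r))$.*

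We turn to coordination. A typical requirement is this:

*Once the alarm has been raised, the second valve must close exactly three rounds after the first, unless one of their controllers has failed.*

Let some agents $i$ have offsets $\delta_i\ge0$. Put $A_t=\{\langle i,t+\delta_i\rangle\}_i$ for those $t\ge0$ for which these nodes lie within the horizon. A protocol for Tightly Timed Response to $e$ is *safe* if the following hold in every run.

1. Each agent responds at most once, and only at a node of some $A_t$.
2. If an obliged node of $A_t$ responds, then $e$ occurs and all obliged nodes of $A_t$ respond.

From its view in $r$, a node $\alpha$ can construct the run $r|\alpha$ that agrees with this view and has no further inputs, no further early deliveries, and no avoidable losses (Lemma 1). In the *broom protocol*, $\alpha\in A_t$ responds iff it is obliged in $r|\alpha$ and $t$ is the least index for which $r|\alpha$ satisfies $C_{A_t}\mathsf{occurred}_H(e)$. It tests this by Theorem 2.

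**Theorem 3.** *In every failure model the broom protocol is safe. If any safe deterministic protocol responds at an obliged node $\langle i,t\rangle$ of a run, then under the broom protocol $i$ responds in that run by time $t$.*

In *consensus at $A$*, the only inputs are one bit per agent at time $0$, with the bit $0$ playing the part of $\bot$. All obliged nodes of $A$ must output the same bit, and it must be one of the inputs.

**Theorem 4.** *In every failure model, consensus at $A$ has a deterministic solution iff $B([\emptyset])\ne\emptyset$.*

## 6 Faulty Agents and Deadlines

This section concerns the standard models. Let $d_F(i,j)$ be the least total bound of a path from $i$ to $j$ that uses no channel leaving an agent of $F$.

**Definition 5 (Courier game).** In position $(F,i,t)$ the agents of $F$ are *marked*, and a courier stands at $i$ at time $t$. A saboteur makes one of two moves.

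- He *calls* a node $\langle j,t'\rangle\in A$ with $j\notin F$. The game ends, and the courier wins iff $t+d_F(i,j)\le t'$.
- If $|F|<f$, he *marks* an agent $q\notin F$ that has an outgoing channel. The courier picks $j$ with $d_F(i,j)<\infty$, and play continues from $(F\cup\{q\},\,j,\,t+d_F(i,j))$.

The courier also wins if the saboteur has no move.

The courier may still pass through $q$ on the move in which $q$ is marked. This is the rule of the helicopter game of Seymour and Thomas [14], here with a clock and with cops who never lift off. There is also a resemblance to van Benthem's sabotage game [3], whose PSPACE-hardness is due to Löding and Rohde [10].

**Proposition 1.** *In the standard models, $\langle i,t\rangle\in B(F)$ iff the courier has a winning strategy from $(F,i,t)$. All the sets $B(F)$ can be computed in time $n^{f}$ times a polynomial in the input size.*

In particular, crashes and sending omissions admit the same consensus deadlines in every network.

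These deadlines can beat the oblivious bound. Join two adjacent hubs to every vertex of a five-vertex path, and let $f=1$. The courier starts at one hub and moves to the other if hers is marked, so two rounds suffice. But any source can crash after informing only one vertex of the path, so $\mathrm{radius}(G,1)\ge3$.

In complete networks the game has a closed-form solution.

**Theorem 5.** *Consider a standard model on a complete network with $n\ge2$ and all bounds equal to $\Delta$. Let $A$ have at most one node per agent. For $q\notin F$, let $t_1\le\dots\le t_g$ be the times of the nodes of $A$ whose agents lie outside $F\cup\{q\}$. Then $\langle q,t\rangle\in B(F)$ iff $t$ is at most the time of $q$'s node in $A$, if there is one, and*
$$t+h\Delta\le t_h\qquad\text{for all }1\le h\le\min(g,\ f+1-|F|).$$

Nodes of agents in $F$ are brooms only when all agents of $A$ are in $F$. The broom protocol therefore runs in time polynomial in $H$ and the size of the network, for every $f$ in these networks, and for fixed $f$ in all networks.

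When $\Delta=1$, $f\le n-2$, and $A$ consists of all agents at time $T$, the condition reads $t\le T-(f+1-|F|)$. This is the time slice of Moses and Tuttle.

In sparse networks a different quantity appears. Take a nonempty undirected graph $S$ of *servers*. Add two *listeners*, each with a channel from every server and no outgoing channels. The bounds are arbitrary. Recall that the treedepth $\mathrm{td}(S)$ [13] is $0$ for the empty graph, is the maximum over the components for a disconnected graph, and is $1+\min_q\mathrm{td}(S-q)$ for a connected graph. Its description by a search game is known [7].

**Theorem 6.** *In the standard models, the two listeners can solve consensus by some deadline iff $\mathrm{td}(S)>f$.*

Thus a clique needs $f+1$ servers, a path needs exactly $2^f$, and no star tolerates two crashes.

Finally, the game is hard even in the classical setting.

**Theorem 7.** *In either standard model, with $f$ part of the input, the following problems are PSPACE-complete.*

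1. *Given a network and $A$, is consensus at $A$ deterministically solvable?*
2. *Given also an explicitly listed run and an input $e$, does $C_A\,\mathsf{occurred}_t(e)$ hold?*

*Both remain hard for undirected graphs with unit bounds and connectivity greater than $f$, with $A$ consisting of all agents at one time $T$. The second remains hard for runs without failures.*

## 7 Conclusions

Brooms survive the introduction of failures once they are required to be able to hand their role on. The broom of [2] and the time slices of [5, 11] are then instances of one structure. Node-based reasoning is useful here even for simultaneous tasks: when all nodes of $A$ share one time, the latest nodes of the sets $B(\tau)$ generally do not.

Our results concern deterministic protocols and the loss of messages. Byzantine agents fall outside Definition 2, since a false report need not have a least explanation. We also leave open the resilient form of the uneven centipede, which would govern nested knowledge and weakly timed response.

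## Appendix A: Proofs

We use the basic property of full information, which follows by induction on time. We have $r\equiv_X r'$ iff the two runs have the same input and the same set of delivered messages at each node of $\mathsf{past}(r,X)$. In that case the two pasts coincide, and the views agree throughout them.

If $r\in\mathcal R(\sigma)$ then $\downarrow_\sigma X\subseteq\mathsf{past}(r,X)$. Hence
$$r\in\mathcal R(\sigma)\ \text{ and }\ r\equiv_X r'\quad\Longrightarrow\quad r\equiv_{\downarrow_\sigma X}r'.\tag{1}$$

### A.1 The Resilient Broom Theorem

The first lemma adapts Lemma 3 of [2] to failures.

**Lemma 1.** *For every run $r$ and every $X\subseteq\mathbb V$ there is a run $r|X$, depending only on the views at $X$ in $r$, such that*
$$r|X\equiv_X r,\qquad L(r|X)\subseteq L(r),\qquad [L(r|X)]=[\mathsf{miss}(r,X)].$$

*Proof.* Let $Z=\mathsf{past}(r,X)$. By (F1) there is a least $L^*\in\mathcal F$ containing $\mathsf{miss}(r,X)$, and $L^*\subseteq L(r)$. Define $r|X$ as follows.

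- Inputs are as in $r$ on $Z$, and are $\bot$ elsewhere.
- The messages of $L^*$ are lost.
- Messages that $r$ delivers in $Z$ are delivered as in $r$.
- All remaining messages are delivered at their due nodes.

In $r$, a message due in $Z$ is either delivered in $Z$ or belongs to $\mathsf{miss}(r,X)$. So no remaining message is due in $Z$, and $r|X\equiv_X r$. The construction uses only $Z$ with its inputs and deliveries. Finally, scenarios belong to $\mathcal F$, so a scenario contains $\mathsf{miss}(r,X)$ iff it contains $L^*$. ∎

**Lemma 2.** *Let $X$ and $Y$ be $\sigma$-closed, and let $r,r'\in\mathcal R(\sigma)$ satisfy $r\equiv_{X\cap Y}r'$. Then $r$ and $r'$ are joined by a finite chain of runs in $\mathcal R(\sigma)$ in which consecutive runs are related by $\equiv_X$ or by $\equiv_Y$.*

*Proof.* Let $Z=\mathsf{past}(r,X\cap Y)$. All runs in this proof lie in $\mathcal R(\sigma)$ and have the same inputs and deliveries as $r$ on $Z$. In such a run no causal chain enters $Z$ from outside.

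Call a message *slow* in a run if it is lost, or if it lies outside $\sigma$ and is delivered at its due node.

*Claim.* Let $\beta=\langle j,t\rangle\notin Z$. Suppose that the inputs and the sets of delivered messages of runs $s,s'$ differ only at nodes $\langle j,t'\rangle$ with $t'\ge t$. Suppose also that every message sent from outside $Z$ at time $t$ or later is slow in $s$. Then $s\equiv_X s'$ or $s\equiv_Y s'$.

Indeed, $\beta\notin X\cap Y$, so say $\beta\notin X$. A causal chain of $s$ that starts at $\beta$ stays outside $Z$, so all its messages are slow. It is therefore a $\dashrightarrow_\sigma$ chain, and it cannot reach the $\sigma$-closed set $X$. Thus neither $\beta$ nor any later node of $j$ lies in $\mathsf{past}(s,X)$, and $s\equiv_X s'$.

*First stage.* Starting from $r$, make the messages with source outside $Z$ slow, one at a time, in order of nonincreasing sending time. If the current message $\mu$ is not yet slow, it is delivered at a node $\beta\notin Z$, strictly after it was sent.

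If $\mu\notin\sigma$, postpone it to its due node. If $\mu\in\sigma$, lose it. The latter is allowed by (F2) with $L'=\sigma$: the later messages of the same sender have sources outside $Z$, so those in $\sigma$ are already lost. In both cases the Claim applies at $\beta$.

Let $s$ be the resulting run, and obtain $s'$ from $r'$ in the same way.

*Second stage.* The runs $s$ and $s'$ differ only in inputs outside $Z$, and in the fates of messages that are sent from $Z$ and are delivered in $Z$ in neither run. Change these items to their values in $s'$, one at a time.

This can be done with all loss sets in $\mathcal F$. By (F1), $L(s)\cap L(s')\in\mathcal F$. By (F2), this set can be enlarged to either $L(s)$ or $L(s')$ by single messages, latest first. Follow the first of these sequences backwards and the second forwards. Then change the remaining delivery times and inputs.

Each step alters inputs or deliveries only at nodes of one agent, all outside $Z$. All messages sent from outside $Z$ stay slow. So the Claim applies at the earliest altered node. ∎

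For a run $r$, define $r_0=r$ and $r_{k+1}=r_k|B([L(r_k)])$.

**Lemma 3.** *With $\sigma_k$ as in Definition 4, for all $k$,*
$$[L(r_k)]=\sigma_k,\qquad r_k\equiv_{B(\sigma_k)}r,\qquad r_{k+1}=r|B(\sigma_k),\qquad \sigma_{k+1}\subseteq\sigma_k .$$

*Proof.* The first two statements hold for $k=0$. Assume them for $k$. By Lemma 1, $r_{k+1}=r|B(\sigma_k)$ and $[L(r_{k+1})]=\sigma_{k+1}$. Since $L(r_{k+1})\subseteq L(r_k)$, we get $\sigma_{k+1}\subseteq\sigma_k$.

We have $B(\sigma_{k+1})\subseteq\ \downarrow_{\sigma_{k+1}}B(\sigma_k)$, trivially if the two scenarios are equal and by Definition 3 otherwise. As $r_{k+1}\in\mathcal R(\sigma_{k+1})$ and $r_{k+1}\equiv_{B(\sigma_k)}r$, (1) gives $r_{k+1}\equiv_{B(\sigma_{k+1})}r$. ∎

So the runs $r_k$ stabilize at $\hat r=r|B(\sigma(r))$, and $[L(\hat r)]=\sigma(r)$. The sequence for $r_1$ is a tail of the sequence for $r$, so $\widehat{r_1}=\hat r$.

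**Proof of Theorem 1.** By Lemmas 1 and 3, the right-hand side of the theorem is equivalent to $\hat r=\widehat{r'}$. We first prove that for every scenario $\sigma$, and all $r,r'\in\mathcal R(\sigma)$ with $r\equiv_{B(\sigma)}r'$,
$$\text{(a)}\quad r\approx_A r',\qquad\qquad\text{(b)}\quad \hat r=\widehat{r'}.$$

For (a), use induction from larger scenarios to smaller ones. Call a $\sigma$-closed set $X$ *sufficient* if any two runs of $\mathcal R(\sigma)$ related by $\equiv_X$ are related by $\approx_A$.

- The set $\mathbb V$ is sufficient, since the views determine the run.
- For $\alpha\in A\cap O(\sigma)$, the set $\downarrow_\sigma\{\alpha\}$ is sufficient, since $\alpha$ is obliged throughout $\mathcal R(\sigma)$.
- For $\tau\supsetneq\sigma$, the set $\downarrow_\sigma B(\tau)$ is sufficient by induction, since it contains $B(\tau)$ and $\mathcal R(\sigma)\subseteq\mathcal R(\tau)$.

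By Lemma 2, the intersection of two sufficient sets is sufficient. Hence $B(\sigma)$ is sufficient.

For (b), use induction from smaller scenarios to larger ones. Let $s=r|B(\sigma)=r'|B(\sigma)$. By symmetry it is enough to show $\hat r=\hat s$. Put $\lambda=[L(r)]\subseteq\sigma$. If $\lambda=\sigma$, then $s=r_1$ and we are done. Otherwise $B(\lambda)\subseteq\ \downarrow_\lambda B(\sigma)$, and both $r$ and $s$ lie in $\mathcal R(\lambda)$. By (1), $r\equiv_{B(\lambda)}s$, so the induction hypothesis for $\lambda$ gives $\hat r=\hat s$.

Now (a) gives $r_k\approx_A r_{k+1}$ for all $k$, so every run satisfies $r\approx_A\hat r$. Hence $\hat r=\widehat{r'}$ implies $r\approx_A r'$.

Conversely, let $\alpha$ witness $r\sim_A r'$, and put $s=r|\alpha=r'|\alpha$. With $\lambda=[L(r)]$ we have $\alpha\in A\cap O(\lambda)$, so $B(\lambda)\subseteq\ \downarrow_\lambda\{\alpha\}$. Both $r$ and $s$ lie in $\mathcal R(\lambda)$, so (1) and (b) give $\hat r=\hat s$. In the same way $\widehat{r'}=\hat s$. Thus $\hat r$ is constant on each class of $\approx_A$. ∎

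**Proof of Theorem 2.** An occurrence of $e$ in $\mathsf{past}(r,B(\sigma(r)))$ is recorded in the views at $B(\sigma(r))$. By Theorem 1 it is present in every $r'\approx_A r$. If there is no such occurrence by time $t$, then $e$ does not occur by time $t$ in $\hat r$, and $\hat r\approx_A r$. ∎

### A.2 Coordination

**Proof of Theorem 3.** This is the usual passage from common knowledge to optimal action [5, 11]. Let $\alpha\in A_t$ be obliged in $r$. Then $\alpha$ and all earlier nodes of its agent are obliged in both $r$ and $r|\alpha$, with the same views. So $r\sim_{A_{t'}}r|\alpha$ for all $t'\le t$.

It follows that $\alpha$ responds iff $t$ is the least index for which $C_{A_t}\mathsf{occurred}_H(e)$ holds in $r$ itself. This gives condition 2. If any node $\alpha$ responds in $r$, the same observation applied in $r|\alpha$ shows that no earlier node of its agent responds. This gives condition 1.

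For any safe protocol, the set of runs in which an obliged node of $A_t$ responds is closed under $\sim_{A_t}$, and $e$ occurs in all of them. So $C_{A_t}\mathsf{occurred}_H(e)$ holds in each such run. The broom protocol then makes the agent of each obliged node of $A_t$ respond at an index at most $t$. ∎

**Proof of Theorem 4.** Suppose $B([\emptyset])=\emptyset$. By Theorem 1, a lossless run with all inputs $0$ is joined by a $\sim_A$ chain to a lossless run with all inputs $1$. The output of a solution would be constant along this chain, which is impossible.

Suppose $B([\emptyset])\ne\emptyset$. By Definition 3 every $B(\sigma)$ is nonempty, and being $\sigma$-closed it contains a node of time $0$. Let $\alpha$ output the input, in $r|\alpha$, of the least agent having a time-$0$ node in $B(\sigma(r|\alpha))$. If $\alpha$ is obliged, then $r|\alpha\sim_A r$. By Theorem 1 its output is the input, in $r$, of the least agent having a time-$0$ node in $B(\sigma(r))$. This does not depend on $\alpha$. ∎

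### A.3 The game

**Proof of Proposition 1.** If $q\notin F$ and $F\cup\{q\}\subseteq F'$, then
$$B(F\cup\{q\})\ \subseteq\ \downarrow_{F\cup\{q\}}B(F')\ \subseteq\ \downarrow_F B(F').$$
So in Definition 3 it is enough to intersect over extensions of $F$ by one agent.

Also, $\langle i,t\rangle\dashrightarrow_F\langle j,t'\rangle$ iff $t+d_F(i,j)\le t'$, and every $B(F')$ is closed under passing to earlier nodes of the same agent. Definition 3 is therefore the recursion for the courier's winning positions.

Each $B(F)$ is described by one time threshold per agent, possibly infinite. These thresholds are obtained from the distances $d_F$ and the thresholds of the sets $B(F\cup\{q\})$ in polynomial time. ∎

**Proof of Theorem 5.** The courier can maintain the stated condition, and it lets her meet any call. If an agent other than $q$ is marked she stays, which can only weaken the inequalities. If $q$ is marked and $g=0$, no call remains. If $q$ is marked and $g\ge1$, she moves to the owner of $t_1$ and arrives at $t+\Delta\le t_1$. The inequalities required there are the old ones with $h\ge2$.

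Conversely, if $t$ exceeds the time of $q$'s own node, the saboteur calls that node. Suppose instead that $t+h\Delta>t_h$ for some $h$ in the stated range. He marks the courier's current agent $h-1$ times, stopping early if she lands on a marked agent. She lands on at most $h-1$ agents, so the owner of one of $t_1,\dots,t_h$ is neither marked nor occupied. He calls its node. She either cannot move, or arrives no earlier than $t+h\Delta$. ∎

**Proof of Theorem 6.** A courier on a listener or on a marked server loses, since some listener is unreachable. A courier on an unmarked server can meet both calls, provided the deadline is at least $(f+1)n$ times the largest bound.

Suppose she is in the component $K$ of $S-F$ and $k$ marks remain. We show by induction on $k$ that she can stay on unmarked servers iff $\mathrm{td}(K)>k$. For $k=0$ both statements are true. For $k\ge1$, if a server outside $K$ is marked she remains in $K$. If $q\in K$ is marked, her safe choices are exactly the components of $K-q$. We have $\mathrm{td}(K-q)\ge\mathrm{td}(K)-1$, with equality for some $q$, which completes the induction.

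Since she may start in any component of $S$, the theorem follows from Theorem 4 and Proposition 1. ∎

### A.4 Proof of Theorem 7

A play has at most $f+1$ saboteur moves, so the game can be searched in polynomial space. The sequence in Definition 4 decreases at most $f$ times. Both problems are thus in PSPACE, by Theorems 2 and 4.

For hardness we reduce from the truth of $\Phi=Q_1x_1\cdots Q_px_p\,\psi$, with $\psi$ in conjunctive normal form. This problem is PSPACE-complete [15].

**The graph.** We first build a graph $G_0$. It contains disjoint gadgets, whose vertices we call *sites*.

- $\Gamma_0$ is a clique on $k_0=4p+1$ sites.
- If $Q_i=\exists$, then $\Gamma_i$ has two nonadjacent sites $x_i,\bar x_i$, and $k_i=1$.
- If $Q_i=\forall$, then $\Gamma_i$ is the path $x_i,\,y_i,\,\bar y_i,\,\bar x_i$, and $k_i=3$.
- $\Gamma_{p+1}$ is a single site $u$.

Put $f=k_0+\dots+k_p$ and $\epsilon=3f$. Give each site $v\in\Gamma_i$ the *level* $\ell(v)=2i\epsilon$, and let $U=\ell(u)>\epsilon$. Now add paths with fresh interior vertices, as follows.

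1. Join any two sites $v,w$ in different gadgets by a *link* of length $|\ell(v)-\ell(w)|$.
2. Add a *terminal* for each clause, and two more terminals $z_1,z_2$. Join each site $v$ to each terminal $c$ by a *line* of length $6U-\ell(v)$, with two exceptions. If $v$ is a literal of the clause $c$, the length is $4U+\ell(v)$. The site $u$ has no lines to clause terminals.
3. Add a *hub*, joined by a path of length $12U$ to every vertex introduced so far.
4. Attach a pendant path of length $24U$, a *tail*, to each terminal.

Obtain $G$ by replacing every vertex other than a site by a clique of $f+1$ copies, with copies of adjacent vertices all adjacent. Let $A$ consist of all agents at time $T=30U+\epsilon$, and let $H=T$.

The construction has polynomial size. Deleting $f$ vertices leaves a copy of every non-site, and $G_0$ stays connected through the hub when any sites are deleted. So $G$ has connectivity greater than $f$.

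We show that if $\Phi$ is true, then $\langle v_0,0\rangle\in B(\emptyset)$ for $v_0\in\Gamma_0$, and that otherwise $B(\emptyset)=\emptyset$. The first problem is then hard by Theorem 4. The second is hard by Theorem 2, applied to the lossless run in which $e$ occurs at $\langle v_0,0\rangle$.

**If $\Phi$ is true, the courier wins.** Consider first a token that evades marks on a path $a,b,c,d$, moving as the courier does. It can survive two marks on this path, in such a way that if the third catches it then an endpoint is still unmarked.

- If the first mark is $b$, it keeps to $\{c,d\}$. Catching it then takes the marks $c$ and $d$, which leaves $a$.
- If the first mark is $a$ and the second is $c$, it goes to $b$. Catching it then leaves $d$.
- If the first mark is $a$ and the second is $b$ or $d$, it keeps to the remaining edge and survives a third mark.

The other cases are symmetric. The courier runs such a token in every universal gadget from the start of play.

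She stands only on unmarked sites, and passes through the gadgets in order along links.

- She stays in $\Gamma_0$ until all its sites are marked.
- In an existential gadget she takes an unmarked site and stays until it is marked. If both sites are unmarked when she arrives, she takes the literal that a winning strategy for $\Phi$ makes false. If both are marked, she skips the gadget.
- In a universal gadget she follows the token until it is caught, and skips the gadget if it has been caught already. She then declares an unmarked literal of the gadget true.

Any truth value not fixed by these rules is chosen arbitrarily. When no earlier gadget remains she moves to $u$.

She leaves or skips $\Gamma_i$ only after it has received at least $k_i$ marks. So she reaches $u$ only when all $f$ marks are spent, exactly $k_i$ of them in each $\Gamma_i$. In that case the assignment follows the winning strategy, and every true literal is unmarked.

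Her moves inside gadgets take at most $3f=\epsilon$ rounds in total. So when she stands on a site $v$, the time is at most $\ell(v)+\epsilon$.

If $v\ne u$, its lines have length at most $6U-\ell(v)$, so she can reach any terminal by time $6U+\epsilon$. From $u$ she reaches $z_1$ or $z_2$ by the same time. She reaches a clause terminal from $u$ through a true literal $v$ of the clause, by time
$$(U+\epsilon)+(U-\ell(v))+(4U+\ell(v))=6U+\epsilon .$$
Hence she can meet a call to any tail vertex. Every other vertex is within $24U$ of her through the hub. Marks on non-sites do not block these routes, since an unmarked copy always remains.

**If $\Phi$ is false, the saboteur wins.** It is enough to consider a courier who starts at time $0$, at an arbitrary vertex. The saboteur will mark only sites. We analyse the play in $G_0$, since projecting a path to $G_0$ does not lengthen it.

In $G_0$, terminals are at distance at least $4U$ from sites and at least $8U$ from each other. The hub is at distance $12U$ from sites and terminals. Consequently, sites $v,w$ are at distance at least $|\ell(v)-\ell(w)|$.

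In a position $(F,x,t)$, call an unmarked site $v$ an *anchor* if
$$t+d_F(x,v)\le\ell(v)+\epsilon .$$
By the triangle inequality, the set of anchors can only shrink during play. A shortest path to an anchor has length at most $U+\epsilon$, so it avoids the terminals and the hub. Every site on it is an anchor, by the bound on distances between sites.

Call the position *viable* if $t+d_F(x,c)\le6U+\epsilon$ for every terminal $c$. In any other position the saboteur wins by calling the end of a tail. (A courier on a tail is at least $32U>T$ away from the end of another tail.) We need three facts.

*(i) A viable position has an anchor.* The shortest paths from $x$ to $z_1$ and $z_2$ avoid the hub. Deleting the hub and the sites separates $z_1$ from $z_2$, so one of these paths contains a site. From its last site $v$, the path must traverse a line of length $6U-\ell(v)$. So $v$ is an anchor.

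*(ii) If a position is viable and all literals of a clause $c$ are marked, then some anchor differs from $u$.* Take a shortest path from $x$ to $c$. It avoids the hub.

Suppose it contains a site. Its last site $v$ is unmarked and has a line to $c$. So $v\ne u$, this line has length $6U-\ell(v)$, and $v$ is an anchor.

Suppose it contains no site. Then $x$ lies in the component of $c$ in the graph without the sites and the hub. The first site on a shortest path from $x$ to an anchor therefore has a line to $c$. It is an anchor other than $u$.

*(iii) Suppose that the initial position had an anchor in $\Gamma_0$, and that $\Gamma_0,\dots,\Gamma_{i-1}$ now have none. Then the anchors in $\Gamma_i$ lie in one component of $\Gamma_i-F$.* The courier started within distance $\epsilon$ of $\Gamma_0$, so she cannot reach any site $v$ before time $\ell(v)-\epsilon$.

Consider a shortest path to an anchor $w\in\Gamma_i$. It contains no site of an earlier gadget, since all its sites are anchors. It contains no site of a later gadget, since it would then reach $w$ no earlier than $\ell(w)+3\epsilon$. So all its sites lie in $\Gamma_i$.

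After the sites, the terminals and the hub are deleted, each remaining component is adjacent to at most one site of $\Gamma_i$. Hence the first site on the path is the same for every $w$, and consecutive sites on the path are adjacent in $\Gamma_i$. This proves (iii).

We can now give the strategy. If the initial position has no anchor in $\Gamma_0$, the saboteur marks all sites outside $\Gamma_0$. There are at most $4p+1\le f$ of them. No anchor remains, and he wins by (i).

Otherwise he marks all of $\Gamma_0$. He then removes the anchors from $\Gamma_1,\dots,\Gamma_p$ in turn, following a winning strategy of the universal player.

- If $Q_i=\exists$, then by (iii) $\Gamma_i$ has at most one anchor. He marks it, or marks either site if there is none. The unmarked literal is taken as the existential player's choice.
- If $Q_i=\forall$, suppose by symmetry that his strategy makes $x_i$ true. He marks $y_i$. By (iii), the anchors in $\Gamma_i$ are now either contained in $\{\bar y_i,\bar x_i\}$, or consist of $x_i$ alone. In the first case he marks $\bar y_i$ and $\bar x_i$. In the second he marks $x_i$, which saves one mark, and makes his later choices arbitrarily.

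After this, only $u$ can be an anchor. If he has saved a mark, he marks $u$ and wins by (i). Otherwise the unmarked literals form an assignment that falsifies $\psi$, so all literals of some clause are marked. By (ii) the position is not viable, and he wins. ∎
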